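# A Representation Theorem for Continuous Selection Rules that Reason by Cases, with Applications to Noninformative Priors and Maximum Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A selection rule picks one distribution from a convex set of distributions on $n\ge3$ states. It *respects cases* if, whenever a linear constraint splits the set in two, the selection from the whole is a mixture of the selections from the parts. We prove that the continuous rules on full-dimensional compact convex sets with this property are exactly the posterior means of continuous conditional priors. The prior is unique, and each of its conditionals is a point mass or diffuse. No symmetry or nondegeneracy assumption is needed.

We give two applications. First, on full-dimensional sets of strictly positive distributions, we list all continuous rules that respect cases and commute with Bayesian reweighting. Exactly one is symmetric in the states: the center of mass for the improper Dirichlet prior with parameters $(-1/n,\dots,-1/n)$. Second, for rules defined and continuous on all nonempty closed convex sets, respecting cases is equivalent to obstinacy. For such rules it can therefore replace obstinacy in the Paris–Vencovská characterization of maximum entropy.

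## Keywords

Probabilistic Reasoning, Measure Selection, Equivariance, Prior Distributions, Maximum Entropy

## 1 Introduction

Partial knowledge about a distribution on $n$ states often takes the form of a convex subset $A$ of

$$\Delta^n=\{p\in\mathbb R^n\mid p_i\ge0,\ \textstyle\sum_ip_i=1\}.$$

The measure selection problem asks for a single best guess $\mathit{sel}(A)\in A$. Its two standard solutions come from different traditions. Entropy maximization is supported by axioms (Shore & Johnson 1980, Paris & Vencovská 1990, Csiszár 1991). The center of mass rule is Bayesian: one puts a prior on $\Delta^n$, conditions on $A$, and takes the mean (Jaeger 1998). Each justification assumes much of the form of its answer. The Bayesian one assumes a prior. The axiomatic ones assume optimization, or its consequence *obstinacy*: shrinking $A$ has no effect as long as the selected point remains available.

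Jaeger (2003) questions obstinacy and proposes a different requirement. He shows that, for $n\ge3$, the bijections of $\Delta^n$ that preserve supports and mixtures form the group $T_n$ of reweightings

$$t_r(p)=(r_1p_1,\dots,r_np_n)/\langle r,p\rangle,\qquad r_1,\dots,r_n>0,$$

and argues that selection should commute with them. He constructs one such rule from Haldane's prior, without claiming that it is the best. He also asks whether equivariance is consistent with obstinacy, and whether it can be combined with all the other principles of Paris and Vencovská.

In this paper we start from a property that maximum entropy and center of mass share. If a linear constraint divides $A$ into two cases, then the selection from $A$ is a mixture of the selections made in the two cases. Section 2 characterizes all continuous rules on full-dimensional sets with this property. The existence of a prior is a conclusion of the theorem, and obstinate rules appear as its degenerate instances. Section 3 determines which of these rules are equivariant, and arrives at a unique symmetric rule and its prior. Section 4 shows that continuity on sets of every dimension forces obstinacy, and returns to Jaeger's questions. The proofs are in the appendices.

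## 2 Representation Theorem

Throughout, $n\ge3$, and $D$ is either $\Delta^n$ or its interior. Interiors, hyperplanes and half-spaces refer to the affine hull of $\Delta^n$, and half-spaces are closed. Sets converge in the Hausdorff metric. We write $u=(1/n,\dots,1/n)$.

**Definition 2.1** A *body* is a compact convex subset of $D$ with nonempty interior. A *selection rule* assigns to every body $A$ a point $\mathit{sel}(A)\in A$. A half-space $G$, with opposite half-space $\bar G$, *cuts* $A$ if its boundary $\partial G$ meets the interior of $A$. A selection rule

- *respects cases* if $\mathit{sel}(A)$ is a mixture of $\mathit{sel}(A\cap G)$ and $\mathit{sel}(A\cap\bar G)$ whenever $G$ cuts $A$;
- is *obstinate* if $\mathit{sel}(A)\in B\subseteq A$ implies $\mathit{sel}(B)=\mathit{sel}(A)$;
- is *continuous* if $\mathit{sel}(A_k)\to\mathit{sel}(A)$ whenever bodies $A_k$ converge to a body $A$.

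The mixture coefficient is unrestricted and may be $0$ or $1$. In particular, every obstinate rule respects cases.

Respecting cases means that a linear inequality inferred under each of two exhaustive cases is also inferred without knowing the case. This is a restricted form of the Or rule of Kraus, Lehmann and Magidor (1990). It is also a form of van Fraassen's (1984) reflection principle, with the usual betting argument. If it fails, some gamble has positive expectation under $\mathit{sel}(A)$ and negative expectation under both of the other selections. An agent about to learn the case would pay for this gamble, and then pay to be rid of it whatever the news.

The representing objects are conditional probability systems in the spirit of Rényi (1955).

**Definition 2.2** A *conditional prior* assigns to every body $A$ a Borel probability measure $\mu_A$ on $A$, such that

$$\mu_B=\mu_A(\,\cdot\mid B)\quad\text{for all bodies }B\subseteq A\text{ with }\mu_A(B)>0.$$

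It is *continuous* if $A\mapsto\mu_A$ is weakly continuous. We call $\mu_A$ *diffuse* if it vanishes on every hyperplane and its support is a body.

**Theorem 2.3** Let $n\ge3$, and let $\mathit{sel}$ be a selection rule on bodies.

(i) $\mathit{sel}$ is continuous and respects cases iff there is a continuous conditional prior with
$$\mathit{sel}(A)=\int p\,d\mu_A(p)\quad\text{for all bodies }A.$$

(ii) This conditional prior is unique.

(iii) Each of its measures $\mu_A$ is a point mass or diffuse.

By uniqueness, a rule as in (i) is obstinate iff all $\mu_A$ are point masses.

**Example 2.4** For the center of mass rule, $\mu_A$ is normalized Lebesgue measure on $A$. For maximum entropy, it is the point mass at the entropy maximizer.

Both types can occur in one rule. Let $\nu$ have density $\|p-u\|^{-(n-1)}$. Put $\mu_A=\delta_u$ if $u\in A$, and $\mu_A=\nu(\cdot\mid A)$ otherwise. Every body containing $u$ has infinite $\nu$-measure, while $\nu$ is finite outside each neighborhood of $u$. By Fatou's lemma, this conditional prior is continuous.

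The closest earlier results concern averaging over disjoint unions. Bolker (1966) treats real-valued functions on atomless Boolean algebras. Billot, Gilboa, Samet and Schmeidler (2005), and Ahn, Echenique and Saito (2018), obtain weighted averages for finite databases and menus. Hamze Bajgiran and Owhadi (2021) allow zero coefficients for finite sets. Under a richness assumption, which supplies noncollinear outputs with nondegenerate mixtures, they obtain ranked weights and conditional probability systems.

We borrow from this literature the device of comparing two decompositions of one set. It is not sufficient here, for two reasons. Convex sets are not closed under unions, so few decompositions are available. Also, richness cannot be assumed, since an obstinate rule has no nondegenerate mixtures at all. The proof in appendix A uses continuity to exclude inconsistent collinear configurations. It then shows that successive cuts commute, and builds the prior from the mixture coefficients.

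## 3 Noninformative Priors

In this section $D$ is the interior of $\Delta^n$, so that the bodies form the domain on which Jaeger (2003) constructs his rule. A rule is *$T_n$-equivariant* if $\mathit{sel}(t_rA)=t_r\mathit{sel}(A)$ for all $r$ and $A$. Since $t_r$ is Bayesian updating with likelihood $r$, this says that one may select before or after updating. *Permutation equivariance* is defined in the same way.

Haldane's prior, with density $\prod_ip_i^{-1}$, is up to a factor the only locally finite $T_n$-invariant measure on $D$ (Jaynes 1968, for $n=2$; Jaeger 2003). Yet Jaeger observes that its center of mass rule is not equivariant. Theorem 2.3 allows us to find the rules that are.

**Theorem 3.1** Let $n\ge3$. A selection rule on the bodies in the interior of $\Delta^n$ is continuous, respects cases and is $T_n$-equivariant iff it has one of the following forms.

(i) For some $a\in\mathbb R^n$ with $\sum_ia_i=1$, it selects the center of mass with respect to the density $\prod_ip_i^{-1-a_i}$.

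(ii) For some state $j$ and exponents $b_i>0$ $(i\ne j)$, it selects the maximizer of $\prod_{i\ne j}(p_i/p_j)^{b_i}$.

Exactly one of these rules is permutation equivariant, namely

$$\mathit{sel}^*(A)=\frac{\int_Ap\,\prod_ip_i^{-1-1/n}\,dp}{\int_A\prod_ip_i^{-1-1/n}\,dp}.$$

In the coordinates $p_i/p_j$, the rules (ii) maximize the weighted Nash products of bargaining theory (Nash 1950, Kalai 1977).

The prior behind $\mathit{sel}^*$ is the improper Dirichlet measure with all parameters equal to $-1/n$, whereas Haldane's has all parameters equal to $0$. The difference has a simple source. Evidence with likelihood $r$ moves each candidate $p$ to $t_rp$. It also changes the credibility of that candidate by the factor $\langle r,p\rangle$. Invariance under the first effect alone gives Haldane's prior. Invariance up to a constant under both effects gives the priors in (i). The theorem reaches these priors without assuming that the rule has a prior at all.

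**Example 3.2** Suppose buses are between $1$ and $8$ times as frequent as bicycles on some road, and cars between $1$ and $27$ times as frequent. These constraints admit $u$, so maximum entropy selects $u$, which puts both ratios at their lower bounds. In the coordinates $y_i=p_i/p_3$ the integrals defining $\mathit{sel}^*$ factorize. A ratio constrained to $[1,\beta]$ is estimated by

$$\int_1^\beta y^{-1/3}\,dy\Big/\int_1^\beta y^{-4/3}\,dy.$$

This equals $3$ for $\beta=8$ and $6$ for $\beta=27$. So $\mathit{sel}^*$ gives buses, cars and bicycles the frequencies $(0.3,0.6,0.1)$. If passengers are counted instead of vehicles, as in Jaeger's traffic example, the estimate changes by exactly the corresponding reweighting.

## 4 Measure Selection

### 4.1 Deriving Obstinacy

Equality constraints define sets with empty interior. Call a rule *total* if it selects a point from every nonempty closed convex subset of $\Delta^n$, and *fully continuous* if it is continuous on this whole domain. Maximum entropy has both properties. Respecting cases is still required only for bodies, while obstinacy now refers to all sets in the domain.

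**Theorem 4.1** Let $n\ge3$. A total, fully continuous selection rule respects cases iff it is obstinate.

Thus one cannot reject obstinacy for total rules while keeping both full continuity and reasoning by cases. A related tension between continuity and averaging, for path independent choice from finite sets, was found by Kalai and Megiddo (1980).

Paris and Vencovská consider inference processes for consistent systems of linear equations on the probabilities of sentences in finite propositional languages. Their theorem states that maximum entropy is the only such process satisfying the principles of equivalence, renaming, irrelevant information, relativization, open-mindedness, independence, continuity and obstinacy (Paris & Vencovská 1990; Paris 1994, chapter 7).

**Corollary 4.2** For each finite propositional language, let a total, fully continuous rule that respects cases be given on the distributions over its atoms. Suppose that on systems of linear equations these rules satisfy all hypotheses of the Paris–Vencovská theorem other than obstinacy. Then, for every language with at least two variables, the rule is entropy maximization on all nonempty closed convex sets.

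The corollary assumes a larger domain than the original theorem, as some enlargement is needed to speak of cases. In return, it assumes neither optimization nor obstinacy. For a different route to optimization, through invariance under reformulations of the problem, see Trésor, van de Laar and de Vries (2026).

### 4.2 Equivariance and the Paris–Vencovská Principles

Jaeger's question about obstinacy is answered by Theorem 3.1. On his domain, obstinacy is consistent with $T_n$-equivariance, and the continuous rules with both properties are exactly those of type (ii). None of them is permutation equivariant.

His question whether all principles other than obstinacy can be kept has a negative answer, for an elementary reason.

**Example 4.3** Let $I_\alpha\subseteq\Delta^4$ consist of the joint distributions of two propositions that each have probability $\alpha$. The segment $I_{1/3}$ has endpoints $(0,1,1,1)/3$ and $(1,0,0,2)/3$. For $r=(4,3,3,6)$ these are mapped to $(0,1,1,2)/4$ and $(1,0,0,3)/4$, so $t_rI_{1/3}=I_{1/4}$.

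Independence requires the selections $(1,2,2,4)/9$ and $(1,3,3,9)/16$. But $t_r$ maps the first to $(2,3,3,12)/20$. Hence no rule defined on these two segments satisfies both independence and equivariance. The conditional form of the independence principle fails by the same computation, with a conditioning proposition of probability one.

## 5 Conclusions

On three or more states, every continuous rule on bodies that respects cases is the posterior mean of a unique continuous conditional prior. Two further requirements lead to opposite ends of this class. Continuity on all closed convex sets makes every conditional a point mass, and the remaining Paris–Vencovská principles then give maximum entropy. Equivariance under reweightings and permutations, on interior bodies, makes every conditional diffuse and gives $\mathit{sel}^*$. No rule that respects cases meets both requirements.

We have not determined how $\mathit{sel}^*$ is best extended to sets that are lower-dimensional or meet the boundary. Our proofs also use bodies that are not polytopes, so they do not cover rules given on polytopes alone.

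## A Proof of the Representation Theorem

Write $s$ for $\mathit{sel}$ and $AG$ for $A\cap G$. Standard facts on convex bodies can be found in Schneider (2014). In particular, the intersection of a body with a half-space or a ball depends continuously on both, as long as their interiors meet. A *shift* of a half-space is a parallel translate, and an *inward* shift makes it smaller. We use two elementary tools.

*Small caps.* If $e$ is an extreme point of a body $B$, there are half-spaces $E$ with $e\in\operatorname{int}E$ and $BE$ of arbitrarily small diameter. To obtain one, separate $e$ strictly from the convex hull of the part of $B$ outside a small open ball around $e$. We can arrange that $\partial E$ avoids any given finite set.

*Peeling.* Let $A'\subseteq A$ be bodies, and let $\mathcal S$ be a nonempty closed family of bodies between them. If every $B\in\mathcal S$ other than $A'$ properly contains a member of $\mathcal S$, then $A'\in\mathcal S$. Indeed, by compactness $\mathcal S$ has a member of least volume. Note that any such $B\ne A'$ has an extreme point outside $A'$.

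Up to and including Lemma A.5, $s$ is continuous and respects cases.

### A.1 Weights

If $s(A)\notin\partial G$, we define the *weight* $w(G|A)\in[0,1]$ as follows. When $G$ cuts $A$, it is given by

$$s(A)=w(G|A)\,s(AG)+(1-w(G|A))\,s(A\bar G).$$

It is unique, because $s(AG)=s(A\bar G)$ would put $s(A)$ on $\partial G$. The weight is $1$ if $A\subseteq G$, and $0$ if $A\subseteq\bar G$.

The weight is jointly continuous where it is defined. This is clear when $G$ cuts $A$. If $A\subseteq G$, then for nearby $A'$ and $G'=\{\phi'\ge0\}$, with $\phi'$ affine of unit gradient,

$$\phi'(s(A'))\le w(G'|A')\,\phi'(s(A'G')).$$

Both values of $\phi'$ tend to the same positive number, so the weight tends to $1$. The remaining case follows by taking opposites.

Put $w(G,F|A)=w(G|A)\,w(F|AG)$, read as $0$ if $AG$ is not a body. The triple $(A,G,F)$ is *regular* if these products are defined in both orders and for all choices of sides of $\partial G$ and $\partial F$. It is *bad* if it is regular and the two orders disagree for some choice of sides. In a bad triple both half-spaces must cut $A$. Hence the bad triples form an open set. Our first aim is to show that it is empty.

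**Lemma A.1** If $AG\subseteq\operatorname{int}F$, then $(A,G,F)$ is not bad. Moreover,

$$w(G|A)=w(F|A)\,w(G|AF)\tag{1}$$

whenever these three weights are defined.

**Proof:** Call such a triple *nested*; this is an open condition. Suppose a nested triple is bad. It divides $A$ into three bodies $Z=AG$, $M=A\bar GF$ and $N=A\bar F$. Their selected points are distinct: $Z$ and $N$ are disjoint, $s(Z)=s(M)$ would put $s(AF)$ on $\partial G$, and $s(M)=s(N)$ would put $s(A\bar G)$ on $\partial F$.

The two orders express $s(A)$ as different convex combinations of these three points. So the points lie on a line $\ell$, which contains all the *six points*

$$s(Z),\ s(M),\ s(N),\ s(AF),\ s(A\bar G),\ s(A).$$

For fixed $G$ and $F$ that cut the body, these points determine whether a nested triple is bad.

*Step 1: the line is the same for all bodies $A'\subseteq A$ close enough to $A$.*

Choose $\delta>0$ so that $(B,G',F')$ is nested and bad whenever $B$ is within $\delta$ of $A$ and $G',F'$ are shifts by at most $\delta$. Its line is spanned by $s(BF')$ and $s(B\bar F')$, and also by $s(BG')$ and $s(B\bar G')$. Therefore it depends on neither shift. Call it $\ell(B)$. It is continuous in $B$.

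Let $A'\subseteq A$ be within $\delta$ of $A$. We apply peeling to the bodies $B$ between them with $\ell(B)=\ell$. If $B\ne A'$, choose an extreme point $e$ of $B$ outside $A'$, and shifts whose boundaries avoid $e$. Remove a cap at $e$ that misses $A'$ and both boundaries. Two of the three pieces are unchanged, and hence so is the line. Thus $\ell(A')=\ell$.

*Step 2: we move the body off the line.*

There is a nonconstant affine function $\psi$ that vanishes on $\ell$ and takes positive values on both $Z$ and $N$. If $\ell$ misses $\operatorname{int}A$, this follows by separation. Otherwise the relative interior of $\ell\cap A$ lies in $\operatorname{int}A$. Since $\ell$ contains $s(AG')$ for a small inward shift $G'$, it meets $\operatorname{int}Z$. Likewise it meets $\operatorname{int}N$. Then any nonconstant $\psi$ vanishing on $\ell$ will do, and one exists because $n\ge3$.

Let $A_\eta=A\cap\{\psi\ge\eta\}$. For $\eta\le0$, and for small $\eta>0$, this is a body cut by $G$ and $F$. Let $\eta^*$ be the largest $\eta\le0$ for which $A_\eta$ has the same six points as $A$. The triple $(A_{\eta^*},G,F)$ is bad. By step 1, the six points of $A_\eta$ lie on $\ell$ for all $\eta$ slightly above $\eta^*$.

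If $\eta^*=0$, this is impossible, since $A_\eta$ misses $\ell$. If $\eta^*<0$, take $\eta<0$. Each of the six sets for $A_{\eta^*}$ is then either unchanged or loses a piece that misses $\ell$. In the latter case its old and new selections lie on $\ell$, while the selection from the lost piece does not. As $s$ respects cases, the old and new selections coincide. This contradicts the choice of $\eta^*$.

Equation (1) follows for regular triples. The only regularity condition that can be missing is $s(A\bar G)\notin\partial F$. It is removed by shifting $F$ and passing to the limit. □

**Lemma A.2** (a) If $w(G|A)>0$, then $s(AG)\in\operatorname{int}G$.

(b) If $w(E|A)>0$ and $AE\subseteq\operatorname{int}G\cap\operatorname{int}F$, then $w(G,F|A)=w(F,G|A)$, provided both are defined.

**Proof:** (a) For a suitable small inward shift $G'$, we have $w(G'|A)>0$ and $w(G'|AG)$ is defined. By (1) the latter is positive. So $s(AG)$ is a mixture of points of $G$ that gives positive weight to a point of $G'$.

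(b) Shift $E$ slightly so that all weights below are defined. Two applications of (1) give

$$0<w(E|A)=w(G,F|A)\,w(E|AGF).$$

The same holds with $G$ and $F$ interchanged. □

Call $E$ *null for* $A$ if $w(E|A)=0$. Equivalently, $s(A)\notin E$ and $s(A\bar E)=s(A)$.

**Lemma A.3** Let $E$ be null for $A$, let $A'=A\bar E$, and let $s(A)\notin\partial G$. Then $w(G|A')=w(G|A)$. If this weight is positive, then $s(A'G)=s(AG)$.

**Proof:** Put $x=s(A)=s(A')$.

First let $G$ be null for $A$, and suppose it is not null for $A'$. Then $c=s(A\bar E\bar G)$ differs from $x=s(A\bar E)=s(A\bar G)$. So $w(G|A\bar E)$ and $w(E|A\bar G)$ are positive, and the points $y=s(A\bar EG)$ and $z=s(A\bar GE)$ both lie on the ray from $x$ pointing away from $c$. By Lemma A.2(a), $y\in\operatorname{int}G$ and $z\in\operatorname{int}E$. But either $y\in[x,z]\subseteq\bar G$ or $z\in[x,y]\subseteq\bar E$, a contradiction. This settles weight $0$, and weight $1$ follows by considering $\bar G$.

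Now let $0<w(G|A)<1$. We apply peeling to the closed family of bodies $B$ between $A'$ and $A$ with

$$s(B)=x,\qquad w(G|B)=w(G|A),\qquad s(BG)=s(AG).$$

Let $B\ne A'$ be a member, and $e$ an extreme point of $B$ in $\operatorname{int}E$. Take a small cap $BF\subseteq\operatorname{int}E$ at $e$, with $\partial F$ avoiding $s(BE)$, $s(BG)$ and $s(B\bar G)$. Since $B\bar E=A'$, the half-space $E$ is null for $B$. By (1), so is $F$. We claim that for a small enough cap

$$w(\bar F|BG)=w(\bar F|B\bar G)=1.\tag{2}$$

If $e\in\operatorname{int}G$, take $BF\subseteq\operatorname{int}G$. Then (1) gives $w(F|BG)=0$, and $B\bar G$ misses $F$. The case $e\in\operatorname{int}\bar G$ is symmetric.

If $e\in\partial G$, fix inward shifts of $G$ and of $\bar G$ that have positive weight in $B$, and take $BF$ disjoint from both. Lemma A.2(b), applied with these shifts, gives

$$w(G|B)\,w(\bar F|BG)=w(G|B\bar F),\qquad w(\bar G|B)\,w(\bar F|B\bar G)=w(\bar G|B\bar F).$$

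The right sides sum to $1$, which forces (2).

Thus removing the cap changes none of $s(B)$, $s(BG)$ and $s(B\bar G)$. So $B\bar F$ is a smaller member of the family, and peeling applies. □

**Lemma A.4** No triple is bad.

**Proof:** Suppose $(A,G,F)$ is bad. Since badness is open, we may take $A$ strictly convex. Put $x=s(A)$.

If $F$ were null for $A$, Lemma A.3 would give $w(\bar F,G|A)=w(G|A)=w(G,\bar F|A)$, and likewise for $\bar G$. The triple would then not be bad. By symmetry, $G,\bar G,F,\bar F$ all have positive weight in $A$.

Let $K$ be the intersection of $A$ with all $\bar E$ for which $E$ is null for $A$. The definition of $K$ and Lemma A.3 give, for $x\notin\partial E$,

$$K\cap\operatorname{int}E\ne\emptyset\ \Longrightarrow\ w(E|A)>0\ \Longrightarrow\ s(AE)\in K.\tag{3}$$

In particular, $K$ contains the distinct points $s(AG)$ and $s(A\bar G)$.

*Step 1: $K$ is a strictly convex body.* Otherwise some nonconstant affine $h$ satisfies $h\le0$ on $K$ and vanishes at two distinct points $y,z\in K$. By strict convexity of $A$, the half-space $\{h\ge0\}$ cuts $A$. Let $B=A\cap\{h\ge0\}$.

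Choose an affine $g$ with $g(y)>0>g(z)$ that vanishes at neither $x$ nor $s(B)$. Interchanging $y,z$ and negating $g$ if necessary, assume $g(s(B))<0$. For small $\varepsilon>0$, (3) applies to $E_\varepsilon=\{h+\varepsilon g\ge0\}$, whose interior contains $y$. Hence

$$s(AE_\varepsilon)\in K\cap E_\varepsilon\subseteq\{g\ge0\}.$$

Since $AE_\varepsilon\to B$, this contradicts continuity.

*Step 2: $(K,G,F)$ is bad.* Every point of $A\setminus K$ is interior to a null half-space. By (1), a suitable small inward shift of that half-space is still null, and it misses $K$. So there are null half-spaces $E_1,E_2,\dots$, all disjoint from $K$, such that $A_j=A\bar E_1\cdots\bar E_j$ decreases to $K$.

By induction with Lemma A.3,

$$s(A_j)=x,\qquad w(\cdot|A_j)=w(\cdot|A),\qquad s(A_jG)=s(AG)\in K.$$

It follows that $E_{j+1}$ is also null for $A_jG$. Lemma A.3 then gives $w(F|A_jG)=w(F|AG)$ for all $j$. The same holds for the other sides and the other order. In the limit, $s(K)=x$ and $w(\cdot|K)=w(\cdot|A)$, so $G$ and $F$ cut $K$. The remaining equalities therefore pass to the limit as well.

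*Step 3.* Rename the sides so that $w(G,F|K)\ne w(F,G|K)$. Then $KGF$ is a body, since otherwise both products vanish. The convex set $\operatorname{int}G\cap\operatorname{int}F$ meets $K$, and it is unbounded because the dimension is at least two. So it contains a boundary point of $K$, which is extreme by step 1. A small cap of $K$ at this point has positive weight by (3). Lemma A.2(b) now gives a contradiction. □

### A.2 The Prior

**Lemma A.5** For every body $A$ there is a probability measure $\mu$ on $A$ such that

$$\int_Bp\,d\mu(p)=\mu(B)\,s(B)\quad\text{for all bodies }B\subseteq A.\tag{4}$$

**Proof:** Call a finite family of hyperplanes *generic* if, whenever a body is obtained by intersecting $A$ with sides of some of them (possibly none), its selected point lies on none of the others. By Fubini's theorem almost every family is generic.

Fix a generic family. For a choice $\sigma=(G_1,\dots,G_m)$ of one side of each hyperplane, put

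$$C_\sigma=AG_1\cdots G_m,\qquad m_\sigma=\prod_{i=1}^m w(G_i|AG_1\cdots G_{i-1}).$$

If $C_\sigma$ is not a body, put $m_\sigma=0$ and omit $\sigma$ from the sums below. The $m_\sigma$ sum to $1$. By Lemma A.4 they are unchanged when two adjacent hyperplanes are interchanged, so they do not depend on the order.

Suppose a choice of sides for some of the hyperplanes defines a body $C\subseteq A$. Putting these hyperplanes first and iterating the definition of the weights gives

$$\sum m_\sigma s(C_\sigma)=\Big(\sum m_\sigma\Big)s(C),\tag{5}$$

where both sums run over the $\sigma$ that extend this choice.

Take a sequence of generic families that become dense among the hyperplanes meeting $A$. Along a subsequence, the measures $\mu_k=\sum_\sigma m_\sigma\delta_{s(C_\sigma)}$ converge weakly to a probability measure $\mu$ on $A$.

Let $B\subseteq A$ be a body, and let $U_\varepsilon$ be its closed $\varepsilon$-neighborhood, where $\mu(\partial U_\varepsilon)=0$. In the $k$th family choose all sides that contain $U_\varepsilon$. They define a body $C_k\subseteq A$, and $C_k\to A\cap U_\varepsilon$. If $\sigma$ extends this choice, then $s(C_\sigma)\in C_k$. If it does not, then $s(C_\sigma)\notin\operatorname{int}U_\varepsilon$. Hence the part of $\mu_k$ that occurs in (5) converges weakly to the restriction of $\mu$ to $U_\varepsilon$.

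This proves (4) for $A\cap U_\varepsilon$. Only countably many $\varepsilon$ were excluded, so we can let $\varepsilon\to0$. □

**Lemma A.6** Let $s$ be any continuous selection rule, and let $\mu$ be a probability measure on $A$ satisfying (4). Then $\mu$ is a point mass or diffuse.

**Proof:** Let $h$ be a nonconstant affine function such that $B=A\cap\{h\ge0\}$ is a body, and put $x=s(B)$. For any affine $g$, the bodies $A\cap\{h+\varepsilon g\ge0\}$ converge to $B$ as $\varepsilon\downarrow0$. By (4) and dominated convergence,

$$\int_{\{h>0\}}(p-x)\,d\mu+\int_{\{h=0,\ g\ge0\}}(p-x)\,d\mu=0.$$

Taking $g=-1$ shows that the first integral vanishes. So the second vanishes for every $g$. When $g(x)=0$, this gives $\int_{\{h=0,\,g\ge0\}}g\,d\mu=0$. Hence any mass of $\mu$ on $\{h=0\}$ is located at $x$. In particular, every hyperplane of positive measure contains an atom.

Suppose $y$ is an atom and $z\ne y$ is in the support. Choose $h$ with $h(y)=0<h(z)$. The preceding argument gives $x=y$, and then $\int_{\{h>0\}}h\,d\mu=0$, which is false. So $\mu$ is a point mass or vanishes on all hyperplanes.

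It remains to show that the support $S$ is convex. If it is not, Motzkin's theorem (Schneider 2014, section 1.2) provides a point with two nearest points $y\ne z$ in $S$. So there is a closed ball $U$ with $y,z\in\partial U$ whose interior misses $S$. The set $A\cap U$ is a body, since the midpoint of $y$ and $z$ lies in $A\cap\operatorname{int}U$.

Contract $U$ slightly towards $y$, so that it meets $S$ only in $y$. Then enlarge the radius by a sufficiently small amount. This produces balls $U_k\to U$ of positive measure for which $U_k\cap S$ shrinks to $y$. By (4) and continuity, $s(A\cap U)=y$. Symmetrically $s(A\cap U)=z$, a contradiction. □

**Proof of Theorem 2.3:** Let $s$ be continuous and respect cases, and let $\mu$ satisfy (4). If $s(A)\notin\partial G$, then $\mu(\partial G)=0$ by Lemma A.6, and (4) yields

$$\mu(G)=w(G|A).\tag{6}$$

These values determine all one-dimensional marginals. By the Cramér–Wold theorem, (4) therefore has exactly one solution $\mu_A$.

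If $B\subseteq A$ and $\mu_A(B)>0$, then $\mu_A(\cdot\mid B)$ solves (4) for $B$, so it equals $\mu_B$. If $A_k\to A$, then (6) and the continuity of weights give convergence of all one-dimensional marginals, and hence $\mu_{A_k}\to\mu_A$. So $s$ is represented by a continuous conditional prior. Any representing conditional prior satisfies (4), which proves (ii). Lemma A.6 gives (iii).

Conversely, the means of a continuous conditional prior form a continuous selection rule satisfying (4). Lemma A.6 applies to it. If $\mu_A$ is diffuse, the law of total expectation shows that every cut of $A$ respects cases. If $\mu_A$ is a point mass, then a piece containing that point selects it. □

## B Proofs for Sections 3 and 4

**Proof of Theorem 3.1:** We use Theorem 3.2 of Jaeger (2003): a nonzero measure on the interior of $\Delta^n$ that is finite on compact sets is $T_n$-invariant iff it is a positive multiple of Haldane's measure $H$.

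For a measure $\nu$, let $V_r\nu$ be the image under $t_r$ of $\langle r,p\rangle\,d\nu(p)$. Then $V_rV_{r'}=V_{rr'}$, with products taken coordinatewise, and

$$\int_{t_rB}p_i\,dV_r\nu=r_i\int_Bp_i\,d\nu.$$

So $t_r$ maps the $\nu$-center of mass of $B$ to the $V_r\nu$-center of mass of $t_rB$. By uniqueness of the solution of (4), a rule as in Theorem 2.3 is $T_n$-equivariant iff

$$\mu_{t_rA}\text{ is proportional to }V_r\mu_A\quad\text{for all }r,A.\tag{7}$$

For $\sum a_i=1$ put $\gamma_a(x)=\prod x_i^{a_i}$. From $\gamma_a(t_rp)\langle r,p\rangle=\gamma_a(r)\gamma_a(p)$ we obtain

$$V_r\nu=\gamma_a(r)\,\nu\iff\gamma_a\nu\text{ is invariant under }t_r.\tag{8}$$

*Sufficiency.* The rules (i) are continuous and respect cases. They are equivariant by (7) and (8), applied to $\nu=H/\gamma_a$.

For (ii), the coordinates $y_i=p_i/p_j$ preserve convexity, and $\sum_{i\ne j}b_i\log y_i$ is strictly concave. So the maximizer is unique, and the rule is continuous and obstinate. It is equivariant because $t_r$ changes this objective by a constant.

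*Necessity when some $\mu_A$ is diffuse.* Call a body $B$ *full* if $\mu_B$ has support $B$. Every body inside the support of a diffuse $\mu_A$ is full. By (7), fullness is preserved by $T_n$, which acts transitively on $D$. Hence every point has a neighborhood in which all bodies are full.

Now let $A$ be any body, and let $p$ be in the support of $\mu_A$. The intersection of $A$ with a small closed ball around $p$ is full and has positive $\mu_A$-measure. So it lies in the support. The support is thus open and closed in $A$, and $A$ is full.

Exhausting $D$ by an increasing sequence of bodies, we obtain one locally finite measure $\mu$ with $\mu_A=\mu(\cdot\mid A)$ for all $A$. By (7), $V_r\mu=c(r)\mu$ with $c(r)>0$. The function $c$ is multiplicative, and $c(\lambda,\dots,\lambda)=\lambda$. Integrating a compactly supported continuous function shows that $c$ is continuous. Hence $c=\gamma_a$ with $\sum a_i=1$. By (8) and Jaeger's theorem, $\mu$ is a multiple of $H/\gamma_a$. This is (i).

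*Necessity when all $\mu_A$ are point masses.* The rule is now obstinate. It always selects a boundary point. For suppose $x=s(A)\in\operatorname{int}A$, and let $B$ be a small ball around $x$. Then $s(B)=x$. For $t_r$ near the identity we have $x\in t_rB\subseteq A$, so $t_rx=s(t_rB)=x$. But only the identity in $T_n$ fixes $x$.

Applying a suitable $t_r$ to a ball, we find a smooth body $A$ with $s(A)=u$. Write its supporting half-space at $u$ as $G=\{\langle b,p\rangle\le0\}$, where $b\ne0$ and $\sum b_i=0$. We claim that every body $B$ with $u\in B\subseteq G$ selects $u$.

By continuity we may assume that $B$ is a polytope with $B\setminus\{u\}\subseteq\operatorname{int}G$. Let $B_\lambda$ be the part of $B$ within distance $\lambda$ of $u$. For small $\lambda$, smoothness gives $B_\lambda\subseteq A$, so $s(B_\lambda)=u$. The set of $\lambda>0$ with $s(B_\lambda)=u$ is closed, and by obstinacy it is an initial interval. It is also open. Indeed, for $\lambda'$ slightly larger than such a $\lambda$, continuity puts $s(B_{\lambda'})$ in $B_\lambda$, and obstinacy gives $s(B_{\lambda'})=u$. This proves the claim.

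By equivariance,

$$q\in B\ \text{ and }\ \sum_ib_ip_i/q_i\le0\text{ for all }p\in B\quad\Longrightarrow\quad s(B)=q.\tag{9}$$

Every maximizer of $\sum b_i\log p_i$ on $B$ satisfies the first-order condition in (9). So the maximizer is unique and equals $s(B)$.

No $b_k$ vanishes, since otherwise the maximizer on a box in the coordinates $p_i/p_j$, with $j\ne k$, would not be unique. Suppose two coefficients are negative, say $b_1$ and $b_2$. Take $q$ proportional to $(\lambda,1/\lambda,1,\dots,1)$ with $\lambda$ large. Then both $\sum b_iq_i/u_i$ and $\sum b_iu_i/q_i$ are negative. The convex hull of $u$, $q$ and a small ball around their midpoint satisfies the hypothesis of (9) at both $u$ and $q$, a contradiction. So exactly one $b_j$ is negative and all others are positive. This is (ii).

*Permutations.* A permutation equivariant rule selects $u$ from a ball centered at $u$. This excludes (ii), whose rules select boundary points. By uniqueness of the conditional prior, a rule (i) is permutation equivariant iff its density is proportional to all its permuted versions. This holds iff $a_i=1/n$ for all $i$. □

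**Proof of Theorem 4.1:** Obstinate rules respect cases. Conversely, let $s$ be total and fully continuous, and let it respect cases. Apply Theorem 2.3 to its restriction to bodies, and suppose some $\mu=\mu_A$ is diffuse.

Choose affine coordinates $(t,y)\in\mathbb R\times\mathbb R^{n-2}$ in which the support of $\mu$ contains $[0,1]\times[-1,1]^{n-2}$. Let $\tau(y)$ be the $t$-coordinate of $s([0,1]\times\{y\})$. After reflecting $t$ if necessary, $\tau(0)\ge1/2$. So $\tau\ge2/5$ on a small cube $Q_0$ around $0$. Put

$$c=\mu([0,\tfrac1{10}]\times Q_0)\big/\mu([0,1]\times Q_0)>0.$$

Under dyadic subdivision of a cube, this ratio is a weighted average of the ratios for the subcubes. Hence there are nested cubes $Q_k$, shrinking to a point $y$, whose ratios are at least $c$. Let $R_k=[0,1]\times Q_k$, and let $z_k$ be the first coordinate of $Q_k$, rescaled to range over $[-1,1]$.

The two bodies $R_k\cap\{\pm z_k\ge10t-1\}$ lie in $\{t\le1/5\}$, and together they cover $R_k\cap\{t\le1/10\}$. So one of them carries a fraction $\lambda_k\ge c/2$ of the measure of $R_k$. Let $R_k'$ be the complementary piece. Then

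$$t(s(R_k))\le\lambda_k/5+(1-\lambda_k)\,t(s(R_k')).$$

The body $R_k'$ still contains points with every $t\in[0,1]$. Thus both $R_k$ and $R_k'$ converge to the segment $[0,1]\times\{y\}$. Full continuity gives $\tau(y)\le1/5$, a contradiction.

So all $\mu_A$ are point masses, and $s$ is obstinate on bodies. For arbitrary closed convex sets with $s(A)\in B\subseteq A$, put

$$A_\varepsilon=(1-\varepsilon)A+\varepsilon\Delta^n,\qquad B_\varepsilon=\operatorname{conv}\big(((1-\varepsilon)B+\varepsilon\Delta^n)\cup\{s(A_\varepsilon)\}\big).$$

These are bodies with $s(A_\varepsilon)\in B_\varepsilon\subseteq A_\varepsilon$, so $s(B_\varepsilon)=s(A_\varepsilon)$. As $\varepsilon\to0$ we have $A_\varepsilon\to A$ and $B_\varepsilon\to B$. Hence $s(B)=s(A)$. □

**Proof of Corollary 4.2:** For languages with at least two variables, Theorem 4.1 gives obstinacy. With one variable, consistent linear equations define a point or the whole simplex, so obstinacy for equations is trivial. By the Paris–Vencovská theorem, $s$ maximizes entropy on every set defined by linear equations.

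Let the language have at least two variables. Suppose $x=s(A)$ differs from the entropy maximizer $y$ of $A$. Let $I$ be the intersection of $\Delta^n$ with the line through $x$ and $y$. Then $z=s(I)$ maximizes entropy on $I$, and strict concavity gives $y\in(x,z]$. By obstinacy, $s([x,y])=x$ and $s([x,z])=z$.

Let $v$ be the point of $[y,z]$ closest to $z$ with $s([x,v])=x$. Then $v\ne z$. For $v'$ slightly beyond $v$, continuity puts $s([x,v'])$ in $[x,v]$. Obstinacy then gives $s([x,v'])=x$, contrary to the choice of $v$. □
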